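# A Fejér monotone double projection algorithm with optimal oracle complexity for split feasibility problems in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split feasibility problem in $\mathbb R^N$ when both sets are level sets of finite convex functions. Dang, Sun and Zhang gave a convergence theorem, without a rate, for a double projection algorithm on consistent problems. Under the same hypotheses we construct a parameter-free algorithm whose iterates are Fejér monotone and converge to a solution along a path of finite length. The constraint violation is nonincreasing and falls below $\varepsilon$ after $O(1+N\ln(1+G^2R^2/(N\varepsilon^2)))$ oracle calls, where $R$ is the initial distance to the solution set and $G$ is a local Lipschitz constant. No error bound or Slater condition is needed, and no deterministic method has a better worst-case order. Each iteration requires the exact solution of a convex subproblem with $O(N^2)$ variables and constraints. A second algorithm, with one scale parameter, does not require consistency. It converges to a point of least violation whenever one exists.

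## 1. Introduction

Let $C\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ be nonempty closed convex sets and let $A$ be a real $M\times N$ matrix. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point of
$$\Gamma=\{x\in C\mid Ax\in Q\}.$$
Byrne's CQ algorithm [4] solves it by means of the projections $P_C$ and $P_Q$. When $C=\{c\le0\}$ and $Q=\{q\le0\}$, Yang [17] replaced these sets by subgradient halfspaces. In that setting the violation of the constraints is measured by
$$v(x)=\max\{c(x),q(Ax)\}.$$

Dang, Sun and Zhang [7] use two projections per iteration. The first gives a trial point, from which a separating halfspace is built, and the second gives the next iterate. Their main result [7, Theorem 3.4] asserts convergence to a solution when $\Gamma\ne\emptyset$. Linear rates for CQ-type methods have been obtained under regularity assumptions [5]. Without such assumptions, the parameter-free method of Deng, Lan and Lin [9] gives a violation of order $k^{-1/2}$ for nonsmooth data. For the algorithms of [7], the violations need not even be summable when $N=2$ (Example 5.1).

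Cutting-plane methods, such as the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [16], reduce the best function value geometrically without any regularity. Rodomanov and Nesterov [15] combined the subgradient and ellipsoid methods. Recently Obozov and Gasnikov [13] attained the optimal order $N\ln(1+G^2R^2/(N\varepsilon^2))$ in every dimension, with $O(N^2)$ operations per iteration. Their method takes the class parameters as known, and its guarantee concerns the best query. These bounds do not say that the iterates converge, or that they move closer to the solutions.

In this paper we show that the optimal rate is compatible with the convergence properties of a projection method. For $s>0$ put
$$\omega(s)=\Big[N\big(e^{s/(550N)}-1\big)\Big]^{-1/2}.\tag{1}$$
Then $\omega(s)\le\sqrt{550/s}$ for all $s$, and $\omega(s)\le\sqrt{2/N}\,e^{-s/(1100N)}$ for $s\ge550N$. Under the standing hypotheses of [7], recalled in Section 3, we prove the following.

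1. If $\Gamma\neq\emptyset$, the iterates of Algorithm 3.1 are Fejér monotone, converge to a solution along a path of finite length, and satisfy $v(x^k)\le6GR\,\omega(k)$ for every $k\geq 1$ (Theorem 3.3). The algorithm does not use $G$, $R$, $\|A\|$ or a target accuracy. Its oracle complexity is optimal up to an absolute factor (Example 5.2).
2. The hypothesis $\Gamma\ne\emptyset$ can be removed. Algorithm 4.1 converges to a minimizer of $\max\{v,0\}$ if there is one, and its iterates tend to infinity in norm otherwise (Theorem 4.2). In the first case it is Fejér monotone, and the excess violation decays geometrically for every value of its scale parameter.

The rate function and the lower bound are known [3, 12, 13]. What is new, to our knowledge, is that a Fejér monotone, convergent sequence attains this rate, and does so without parameters in the consistent case. The main tool is an *ellipsoidal projection*. Like a metric projection, it moves a point closer to all points of a convex set. Like the centre in [16], it guarantees progress when it is cut off.

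We borrow levels, null steps and cut selection from level bundle methods [2, 11]. A proximal term was earlier combined with Chebyshev centres by Ouorou [14]. Compared with [7], our first projection is more expensive, and we also call the oracle at the trial points.

## 2. Preliminaries

We write $\mathbb B(z,r)$ for a closed ball, $\mathbb B=\mathbb B(0,1)$, and $\ln_+t=\ln\max\{1,t\}$. Matrices carry the Frobenius inner product and norm. A sequence $\{x^k\}$ is *Fejér monotone* with respect to a set if $\|x^{k+1}-z\|\le\|x^k-z\|$ for all $k$ and all $z$ in the set. If such a sequence has a cluster point in the set, it converges to that point.

The first lemma is the rectifiability theorem for self-contracted curves, applied to a piecewise constant curve.

**Lemma 2.1** ([8]). *There is a constant $C_N$, depending only on $N$, with the following property. If $\{z_n\}\subset\mathbb R^N$ satisfies $\|z_{n+1}-z_m\|\le\|z_n-z_m\|$ whenever $m>n$, then $\sum_n\|z_{n+1}-z_n\|\le C_N\operatorname{diam}\{z_n\}$.*

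In the rest of this section, $K\subset\mathbb R^N$ is closed and convex with nonempty interior, and $x\notin K$.

**Definition 2.2.** A pair $(y,B)\in\mathbb R^N\times\mathbb R^{N\times N}$ is *admissible* for $K$ if $y+B\mathbb B\subset K$. Put
$$D(y,B)=\|y-x\|^2+\|B\|_F^2,\qquad J(y,B)=\frac{D(y,B)}{\sqrt N\,|\det B|^{1/N}},$$
with $J=+\infty$ for singular $B$. Let $\rho(x,K)$ be the minimum of $J$ over the admissible pairs. The centre $y$ of a minimizing pair is the *ellipsoidal projection* $\Pi_K(x)$.

The arithmetic–geometric mean inequality gives $\sqrt N|\det B|^{1/N}\le\|B\|_F$, and hence
$$J^2\ge D.\tag{2}$$
Also $D\ge\operatorname{dist}(x,K)^2>0$. So on a sublevel set of $J$ the admissible pairs are bounded and $|\det B|$ stays away from zero. The minimum is therefore attained and positive. Part (b) of the next lemma shows that $\Pi_K(x)$ is unique.

**Lemma 2.3.** *Let $(y,B)$ be a minimizing pair and $\rho=J(y,B)$. Let $(y',B')$ be admissible with $B'$ invertible, and put $J'=J(y',B')$. Then:*

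(a) *$\|y-z\|<\|x-z\|$ for every $z\in K$;*

(b) *$J'^2\ge\rho^2+\|y'-y\|^2$;*

(c) *if $y\notin y'+B'\mathbb B$, then $J'\ge e^{1/(25N)}\rho$.*

*Proof.* Write $D=D(y,B)$ and $D'=D(y',B')$. The admissible pairs form a convex set. Hence the derivative of $\ln J$ at $(y,B)$ towards any admissible pair $(z,Z)$, singular or not, is nonnegative. This says that
$$2\langle y-x,z-x\rangle+2\langle B,Z\rangle\ge D\Big(1+\frac1N\operatorname{tr}(B^{-1}Z)\Big).\tag{3}$$
Taking $Z=0$ gives $\|y-z\|^2\le\|x-z\|^2-\|B\|_F^2$, which proves (a).

Multiplying $B'$ on the right by an orthogonal matrix changes neither its ellipsoid nor $D'$ nor $J'$. By the polar decomposition we may thus assume that $B'=BS$ with $S$ symmetric and positive definite. Let $s_1\le\dots\le s_N$ be the eigenvalues of $S$, and put
$$\mu=D'/D,\qquad \tau=\frac1N\operatorname{tr}S,\qquad\gamma=(\det S)^{1/N}\le\tau .$$
Then $J'/\rho=\mu/\gamma$. For $(z,Z)=(y',B')$, the left side of (3) is at most $D+D'-\|y'-y\|^2$, and also at most $2\sqrt{DD'}$. Therefore
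$$D'\ge\tau D+\|y'-y\|^2,\qquad \tau\le2\sqrt\mu-1.\tag{4}$$
The first inequality and (2) give $\rho/J'\le\tau D/D'\le1-\|y'-y\|^2/J'^2$. Since $J'\ge\rho$, (b) follows.

For (c), put $\kappa=1/25$ and suppose that $\mu/\gamma<e^{\kappa/N}$. We reach a contradiction in two steps.

Step 1. We show that the two ellipsoids have comparable shapes. By (4),
$$\mu e^{-\kappa/N}<\gamma\le\tau\le2\sqrt\mu-1\le\mu .$$
Put $b=\mu^{-1/2}$. Dividing by $\mu$ gives $1-(1-b)^2>e^{-\kappa/N}$, so $(1-b)^2<\kappa/N$. Thus $4/5<b<6/5$ and $\tau>\frac{25}{36}\cdot\frac{24}{25}=\frac23$. Moreover,
$$\sum_{i=1}^N\Big(\frac{s_i}\tau-1-\ln\frac{s_i}\tau\Big)=N\ln\frac\tau\gamma<\kappa .$$
All terms are nonnegative, and $t-1-\ln t>1/10$ for $0<t\le3/5$. Hence $s_1>\frac35\tau>\frac25$. We also record that
$$\frac{(1+\mu)^2}{4\mu}=1+(1-b)^2\Big(\frac{1+b}{2b}\Big)^2\le1+\frac{81\kappa}{64N}.\tag{5}$$

Step 2. We construct a better pair by averaging the two ellipsoids and stretching along the line of centres. This adapts the device behind [16]. Let
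$$m=\tfrac12(y+y'),\qquad h=\tfrac12(y'-y),\qquad W=BSB^T+hh^T .$$
Let $\{z\mid\langle a,z\rangle\le\beta\}$ be any halfspace containing $K$, and put $\delta=\beta-\langle a,m\rangle\ge0$. Admissibility gives $\|B^Ta\|\le\delta+\langle a,h\rangle$ and $\|B'^Ta\|\le\delta-\langle a,h\rangle$. Consequently
$$a^TWa=\langle B^Ta,B'^Ta\rangle+\langle a,h\rangle^2\le\delta^2 .$$
So $(m,W^{1/2})$ is admissible. Next,
$$D(m,W^{1/2})=\tfrac12\|y-x\|^2+\tfrac12\|y'-x\|^2+\langle B,B'\rangle\le\tfrac12(1+\mu)D .$$
The vector $p=B'^{-1}(y'-y)$ has norm greater than $1$, and $B^{-1}h=Sp/2$. Hence
$$\det W=(\det B)^2\gamma^N\Big(1+\frac{p^TSp}4\Big)>\frac{11}{10}(\det B)^2\gamma^N .$$
Now $J(m,W^{1/2})\ge\rho$ and (5) yield
$$\frac{11}{10}<\Big(\frac\mu\gamma\Big)^N\Big(\frac{(1+\mu)^2}{4\mu}\Big)^N\le e^{145\kappa/64}<e^{1/11}<\frac{11}{10},$$
a contradiction. □

For $r>0$ define the potential
$$U(x,K,r)=1+\frac{\rho(x,K)^2}{Nr^2}.$$

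**Lemma 2.4.** (a) *Let $K'\subset K$ be closed and convex with nonempty interior. If $\operatorname{dist}(\Pi_K(x),K')\ge r$, then $U(x,K',r)\ge e^{1/(15N)}U(x,K,r)$.*

(b) *If $\mathbb B(z,r)\subset K$ and $\|x-z\|\le R$, then $U(x,K,r)\le(1+2a)^2\le(1+a)^4$, where $a=R^2/(Nr^2)$.*

*Proof.* (a) Denote the potentials of $K$ and $K'$ by $U$ and $U'$. Apply Lemma 2.3(b) and (c) to a minimizing pair for $K'$. This gives
$$U'-U\ge\frac1N\max\Big\{1,\frac2{25}(U-1)\Big\}\ge\frac{2U}{27N}.$$
Finally, $\ln(1+\frac2{27N})\ge\frac2{27N+2}\ge\frac1{15N}$.

(b) The pair $(z,r'I)$ with $r'=\min\{r,R/\sqrt N\}$ is admissible. It gives $\rho(x,K)^2\le4R^2\max\{1,a\}$, so $U\le1+4a\max\{1,a\}\le(1+2a)^2$. □

**Lemma 2.5.** *Let $K$ be given by finitely many affine inequalities. One can select at most $N(N+3)/2$ of them so that the polyhedron $\widehat K\supset K$ they define satisfies*
$$x\notin\widehat K,\qquad\rho(x,\widehat K)=\rho(x,K),\qquad\Pi_{\widehat K}(x)=\Pi_K(x).$$

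*Proof.* Write the inequalities as $\langle a_i,z\rangle\le\beta_i$, and discard those with $a_i=0$. Replacing $B$ by $(BB^T)^{1/2}$, we may minimize over symmetric positive definite matrices. On this domain $J$ is convex, because it is a squared norm of an affine map divided by a positive concave function. The constraints
$$\langle a_i,y\rangle+\|Ba_i\|\le\beta_i$$
are convex and differentiable. They have a strictly feasible point, since $K$ has nonempty interior.

Thus the Karush–Kuhn–Tucker conditions hold at a minimizer $(y,B)$. The space of variables has dimension $N(N+3)/2$. By Carathéodory's theorem for cones, the multipliers can be chosen with at most that many nonzero entries. Keep the corresponding inequalities. By convexity, $(y,B)$ minimizes $J$ for $\widehat K$ as well. The proof of Lemma 2.3(a) used only minimality, so $\|y-z\|<\|x-z\|$ for all $z\in\widehat K$. In particular $x\notin\widehat K$. □

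We call $\widehat K$ a *reduction* of $K$ at $x$.

## 3. An ellipsoidal double projection algorithm and its convergence

From now on we work under the hypotheses of [7].

(H1) $C=\{x\mid c(x)\le0\}$ and $Q=\{y\mid q(y)\le0\}$ are nonempty, where $c:\mathbb R^N\to\mathbb R$ and $q:\mathbb R^M\to\mathbb R$ are convex.

(H2) The value and one subgradient of each of $c$ and $q$ are available at any point.

The function $v$ is convex, hence Lipschitz on bounded sets, and $\Gamma=\{v\le0\}$. An *oracle call* at $x$ returns $v(x)$ and a vector $g(x)\in\partial v(x)$. We take $g(x)\in\partial c(x)$ if $c(x)\ge q(Ax)$, and $g(x)\in A^T\partial q(Ax)$ otherwise. A call needs one product with $A$ and at most one with $A^T$. The affine function
$$\ell_x(z)=v(x)+\langle g(x),z-x\rangle$$
is a minorant of $v$.

**Algorithm 3.1**

Step 0. Choose $x^0\in\mathbb R^N$, and stop if $v(x^0)\le0$. Set $\mathcal L_0=\{\ell_{x^0}\}$ and $k=0$.

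Step 1. With $v_k=v(x^k)$, compute
$$y^k=\Pi_{K_k}(x^k),\qquad K_k=\{z\mid\ell(z)\le v_k/3\ \text{ for all }\ell\in\mathcal L_k\}.$$
Define the halfspace $H_k=\{z\mid\|y^k-z\|\le\|x^k-z\|\}$.

Step 2. If $v(y^k)\le v_k/2$, make the *serious step*
$$x^{k+1}=x^k+\tfrac14\big(P_{H_k}(x^k)-x^k\big)=x^k+\tfrac18(y^k-x^k).$$
Otherwise make the *null step* $x^{k+1}=x^k$.

Step 3. Choose $\widehat{\mathcal L}_k\subset\mathcal L_k$ defining a reduction $\widehat K_k$ of $K_k$ at $x^k$. Put $\mathcal L_{k+1}=\widehat{\mathcal L}_k\cup\{\ell_{y^k}\}$, increase $k$ by one and return to Step 1.

The point $x^k$ is obtained with at most $2k$ oracle calls. At most $N(N+3)/2+1$ affine functions are stored.

**Lemma 3.1.** *Let $\Gamma\ne\emptyset$ and $x^0\notin\Gamma$. Then the algorithm is well defined, and the following hold for every $k$:*

(a) *$v_k>0$ and $x^k\notin K_k$;*

(b) *$\{v\le v_k/3\}\subset K_k\subset\widehat K_k\subset H_k$ and $K_{k+1}\subset\widehat K_k$;*

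(c) *$v_{k+1}\le\frac{15}{16}v_k$ if step $k$ is serious;*

(d) *if $v(z)\le v_k/3$, then $\|y^k-z\|<\|x^k-z\|$ and $\|x^{k+1}-z\|\le\|x^k-z\|$.*

*Proof.* Part (a) holds for $k=0$, since $\ell_{x^0}(x^0)=v_0>0$. Assume it for some $k$.

The set $K_k$ contains $\{v\le v_k/3\}$, which is a neighbourhood of $\Gamma$. So $y^k$ is defined, and $y^k\ne x^k$. Lemmas 2.3(a) and 2.5 give $\widehat K_k\subset H_k$ and the first inequality in (d). The second follows because $x^{k+1}$ lies between $x^k$ and $y^k$.

In a serious step, convexity gives $v_{k+1}\le\frac78v_k+\frac1{16}v_k$. Hence $v_{k+1}\le v_k$ in either kind of step, and $K_{k+1}\subset\widehat K_k$. Finally, $x^{k+1}\notin H_k$. By (b) this implies $v_{k+1}>v_k/3>0$ and $x^{k+1}\notin K_{k+1}$, which is (a) for $k+1$. □

The next estimate allows a slightly infeasible comparison point, which will be needed in Section 4.

**Lemma 3.2.** *Let $\Gamma\ne\emptyset$, $x^0\notin\Gamma$ and $k\ge1$. Suppose that $v(z)\le v_k/6$, that $\|x^0-z\|\le R$, and that $v$ is $G$-Lipschitz on $\mathbb B(z,R)$. Then $v_k\le6GR\,\omega(k)$.*

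*Proof.* We have $0<\frac56v_0\le v_0-v(z)\le GR$. For $0\le i\le k$ put
$$r_i=\frac{v_i}{6G}\le R,\qquad a_i=\frac{R^2}{Nr_i^2},\qquad U_i=U(x^i,K_i,r_i).$$
On $\mathbb B(z,r_i)$ we have $v\le v_k/6+v_i/6\le v_i/3$, so this ball lies in $K_i$. Lemma 2.4(b) gives
$$U_i\le(1+2a_i)^2\le(1+a_i)^4.\tag{6}$$
By Lemma 3.1(d), $y^i$ lies in the interior of $\mathbb B(z,R)$, so $\|g(y^i)\|\le G$. We follow the quantity $\Phi_i=U_i(1+a_i)^{32}$.

Step 1. Let step $i<k$ be null. Every $z'\in K_{i+1}$ satisfies
$$\langle g(y^i),y^i-z'\rangle\ge v(y^i)-v_i/3>v_i/6 .$$
Hence $\operatorname{dist}(y^i,K_{i+1})\ge r_i$. Lemma 2.4(a), applied to $K_{i+1}\subset\widehat K_i$, gives $\Phi_{i+1}\ge e^{1/(15N)}\Phi_i$.

Step 2. Let step $i<k$ be serious. Every $z'\in H_i$ satisfies
$$\|z'-x^i\|\ge\tfrac12\|y^i-x^i\|=4\|x^{i+1}-x^i\|,\tag{7}$$
and so $\|z'-x^{i+1}\|\ge\frac34\|z'-x^i\|$. Since $K_{i+1}\subset\widehat K_i\subset H_i$, Definition 2.2 gives
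$$\rho(x^{i+1},K_{i+1})\ge\tfrac9{16}\rho(x^i,\widehat K_i)\ge\tfrac12\rho(x^i,K_i).$$
As $r_{i+1}\le r_i$, it follows that $U_{i+1}\ge(U_i+3)/4$. Using (6) and $1+a+a^2\ge\frac34(1+a)^2$, we get
$$\frac{U_i}{U_{i+1}}\le\frac{4U_i}{U_i+3}\le1+\frac{3a_i(1+a_i)}{1+a_i+a_i^2}\le1+\frac{4a_i}{1+a_i}.$$
On the other hand, $a_{i+1}\ge(16/15)^2a_i\ge\frac98a_i$. By Bernoulli's inequality,
$$\Big(\frac{1+a_{i+1}}{1+a_i}\Big)^{32}\ge\Big(1+\frac{a_i}{8(1+a_i)}\Big)^{32}\ge1+\frac{4a_i}{1+a_i}.$$
Thus $\Phi_{i+1}\ge\Phi_i$.

Step 3. Let $n$ and $s$ be the numbers of null and serious steps among the first $k$. We have $\Phi_0\ge1$ and $\Phi_k\le(1+a_k)^{36}$, so $n\le540N\ln(1+a_k)$. Since $a_0\ge1/N$,
$$(9/8)^s\le a_k/a_0\le Na_k\le(1+a_k)^N,$$
so $s\le9N\ln(1+a_k)$. Therefore $k\le550N\ln(1+a_k)$. By (1), this is the inequality $r_k\le R\,\omega(k)$. □

**Theorem 3.3.** *Assume (H1), (H2), $\Gamma\ne\emptyset$ and $x^0\notin\Gamma$. Let $R=\operatorname{dist}(x^0,\Gamma)$, and let $G$ be a Lipschitz constant of $v$ on $\mathbb B(P_\Gamma(x^0),R)$. Algorithm 3.1 has the following properties.*

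(a) *The values $v(x^k)$ are nonincreasing, and for every $k\ge1$,*
$$\max\{c(x^k),q(Ax^k)\}\le\frac{6GR}{\sqrt{N\,(e^{k/(550N)}-1)}}.$$
*In particular, $v(x^k)\le\varepsilon$ for all $k\ge550N\ln\big(1+36G^2R^2/(N\varepsilon^2)\big)$.*

(b) *The sequence $\{x^k\}$ is Fejér monotone with respect to $\Gamma$. Both $\{x^k\}$ and $\{y^k\}$ converge to the same point $x^*\in\Gamma$.*

(c) *$\sum_k\|x^{k+1}-x^k\|\le9C_NR$.*

*Proof.* Part (a) follows from Lemma 3.1(c) and Lemma 3.2 with $z=P_\Gamma(x^0)$.

Lemma 3.1(d) gives Fejér monotonicity, so $\{x^k\}\subset\mathbb B(P_\Gamma(x^0),R)$. By (a), its cluster points lie in $\Gamma$. Hence it converges to some $x^*\in\Gamma$. Since $\|y^k-x^*\|\le\|x^k-x^*\|$, part (b) follows.

For (c), note that there are infinitely many serious steps, because $0<v_k\to0$. Let $p_0,p_1,\dots$ be the distinct iterates in order. As $(15/16)^{18}<1/3$, we have $v(p_j)\le v(p_i)/3$ for $j\ge i+18$. For such $i$ and $j$, Lemma 3.1 and (7) give
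$$\|p_{i+1}-p_j\|\le\|p_i-p_j\|,\qquad\|p_{i+1}-p_i\|\le\tfrac14\|p_i-p_j\|.\tag{8}$$
Fix $l\in\{0,\dots,17\}$ and put $z_n=p_{l+18n}$. The first inequality in (8), used 18 times, gives $\|z_{n+1}-z_m\|\le\|z_n-z_m\|$ for $m\ge n+2$. For $m=n+1$ this is trivial. By Lemma 2.1, each of these 18 sequences has length at most $2C_NR$. The second inequality in (8) now yields
$$\sum_i\|p_{i+1}-p_i\|\le\frac14\sum_i\|p_{i+18}-p_i\|\le9C_NR.\qquad\square$$

**Remark 1.** The rate in (a) concerns the violation. Fejér monotonicity gives $\|x^k-x^*\|\le2\operatorname{dist}(x^k,\Gamma)$, so any error bound transfers the rate to the iterates. For instance, suppose that $\operatorname{dist}(x,\Gamma)\le\lambda\max\{v(x),0\}^\theta$ on $\mathbb B(P_\Gamma(x^0),R)$ for some $\lambda,\theta>0$. Then $\|x^k-x^*\|=O(e^{-\theta k/(1100N)})$.

## 4. A modified algorithm for possibly inconsistent problems and its convergence

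We now drop the assumption $\Gamma\ne\emptyset$. Put
$$v_*=\inf_x\max\{v(x),0\},\qquad\Gamma_*=\{x\mid v(x)\le v_*\}.$$
If $\Gamma\ne\emptyset$, then $v_*=0$ and $\Gamma_*=\Gamma$. In general $\Gamma_*$ is the possibly empty set of points of least violation. It depends on the functions $c$ and $q$, and not only on the sets $C$ and $Q$.

The next algorithm works in stages of doubling length. Each stage first finds an attainable upper estimate $u_T$ of $v_*$. It then applies Algorithm 3.1 to the consistent problem $c(x)\le u_T$, $q(Ax)\le u_T$.

**Algorithm 4.1**

Step 0. Choose $x^0\in\mathbb R^N$ and $\sigma>0$. Set $T=1$.

Step 1. Put $r=\sigma\omega(T)$ and
$$X(w)=\{z\mid\langle g(w),z-w\rangle\le-r\|g(w)\|\}.$$
Set $w^0=x^0$ and $L_0=X(w^0)$. For $i=0,\dots,T-1$, leave the loop if $g(w^i)=0$ or $L_i$ has empty interior. Otherwise compute
$$w^{i+1}=\Pi_{L_i}(x^0),\qquad L_{i+1}=\widehat L_i\cap X(w^{i+1}),$$
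where $\widehat L_i$ is a reduction of $L_i$ at $x^0$. After the loop, put $u_T=\max\{0,\min_iv(w^i)\}$, the minimum being over all points $w^i$ of this stage.

Step 2. If $v(x^{T-1})\le u_T$, put $x^k=x^{T-1}$ for $T\le k\le2T-1$. Otherwise let $x^T,\dots,x^{2T-1}$ be produced by $T$ iterations of Algorithm 3.1, started at $x^{T-1}$ and applied to $c-u_T$ and $q-u_T$. Double $T$ and return to Step 1.

Step 1 is well defined: $x^0\notin L_0$ when $g(x^0)\neq0$, and $x^0\notin\widehat L_i$ by Lemma 2.5. Step 2 is well defined because $\{v\le u_T\}$ contains one of the points $w^i$. Clearly $u_T\ge v_*$. The point $x^k$ is obtained with at most $4k$ oracle calls.

**Lemma 4.1.** *Let $z\in\mathbb R^N$. In every stage with $T\ge135N\ln_+(\|x^0-z\|/\sigma)$,*
$$\min_iv(w^i)\le\max_{\mathbb B(z,2r)}v .$$

*Proof.* Suppose not. Then no $w^i$ minimizes $v$, so $g^i=g(w^i)\ne0$. For $z'\in\mathbb B(z,r)$, the point $z''=z'+rg^i/\|g^i\|$ lies in $\mathbb B(z,2r)$. Hence
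$$\langle g^i,z'-w^i\rangle+r\|g^i\|\le v(z'')-v(w^i)<0 .$$
Thus every $L_i$ contains $\mathbb B(z,r)$, and the loop runs to its end.

By construction, $\operatorname{dist}(w^{i+1},L_{i+1})\ge r$. Put $R=\|x^0-z\|$. Lemmas 2.4 and 2.5, together with $U(x^0,L_0,r)>1$, give
$$e^{T/(15N)}<\Big(1+\frac{R^2}{\sigma^2}\big(e^{T/(550N)}-1\big)\Big)^4\le\max\{1,R/\sigma\}^8\,e^{4T/(550N)} .$$
So $\frac{49}{55}T<120N\ln_+(R/\sigma)$, which contradicts the assumption on $T$. □

**Theorem 4.2.** *Assume (H1) and (H2), and let $\{x^k\}$ be generated by Algorithm 4.1 with any $\sigma>0$.*

(a) *The values $v(x^k)$ are nonincreasing and $\max\{v(x^k),0\}\to v_*$. If $\Gamma_*=\emptyset$, then $\|x^k\|\to\infty$.*

(b) *If $\Gamma_*\ne\emptyset$, then $\{x^k\}$ is Fejér monotone with respect to $\Gamma_*$ and converges to a point of $\Gamma_*$. Let $R=\operatorname{dist}(x^0,\Gamma_*)$, and let $G$ be a Lipschitz constant of $v$ on $\mathbb B(P_{\Gamma_*}(x^0),R)$. Then*
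$$v(x^k)-v_*\le(2\sigma+6R)\,G\,\omega(k/4)\quad\text{for all }k\ge\max\{1,\,540N\ln_+(R/\sigma)\}.$$

(c) *If $\Gamma$ contains a ball $\mathbb B(z,\delta)$ with $\delta>0$, then Step 1 finds an exact solution $w^i\in\Gamma$ in every stage with*
$$T\ge\max\Big\{135N\ln_+\frac{\|x^0-z\|}\sigma,\ 550N\ln\Big(1+\frac{4\sigma^2}{N\delta^2}\Big)\Big\}.$$

*Proof.* (a) Monotonicity follows from Lemma 3.1. Since $r\to0$, Lemma 4.1 gives $\limsup_Tu_T\le\max\{v(z),0\}$ for every $z$. Hence $u_T\to v_*$.

Suppose that $v(x^k)\ge v_*+7\eta$ for all $k$ and some $\eta>0$. Choose $z$ with $v(z)\le v_*+\eta$, and a stage $T_0$ such that $u_T\le v_*+\eta$ for all $T\geq T_0$. In these stages Algorithm 3.1 is run, and
$$v(z)-u_T\le\eta\le\tfrac16\big(v(x^k)-u_T\big)\quad\text{for all }k.$$
By Lemma 3.1(d), $\|x^k-z\|\le R':=\|x^{T_0-1}-z\|$ for $k\ge T_0-1$. Let $G'$ be a Lipschitz constant of $v$ on $\mathbb B(z,R')$. Lemma 3.2, applied to $v-u_T$, gives
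$$6\eta\le v(x^{2T-1})-u_T\le6G'R'\omega(T).$$
This is false for large $T$. Hence $\max\{v(x^k),0\}\to v_*$. Every cluster point of $\{x^k\}$ therefore lies in $\Gamma_*$, which also proves the last assertion of (a).

(b) We have $\Gamma_*\subset\{v\le u_T\}$ in every stage, so Lemma 3.1(d) gives Fejér monotonicity. Convergence then follows from (a).

Let $z=P_{\Gamma_*}(x^0)$, and let $T$ be the largest power of two with $2T-1\le k$. Then $T>k/4$, so Lemma 4.1 applies to this stage. If $2r\le R$, it gives $u_T\le v_*+2Gr$. If $2r>R$, the same bound follows from $v(w^0)\le v_*+GR$.

Since $\|x^{T-1}-z\|\le R$, Lemma 3.2 gives $v(x^{2T-1})-u_T\le6GR\,\omega(T)$. This inequality is trivial if Algorithm 3.1 is not run in the stage. Adding the two bounds and using the monotonicity of $v(x^k)$ and of $\omega$ completes the proof of (b).

(c) The second lower bound on $T$ means that $2r\le\delta$. Apply Lemma 4.1. □

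**Remark 2.** If $\sigma\ge R$, then (b) gives $v(x^k)-v_*\le8G\sigma\,\omega(k/4)$ for all $k\ge1$. By Example 5.2, this gives the optimal order of oracle complexity on the class of problems with $R\le\sigma$. We do not claim that the auxiliary points $w^i$ converge.

## 5. Two examples

The first example shows that the algorithms of [7] have neither property (a) nor property (c) of Theorem 3.3.

**Example 5.1.** Let $N=M=2$, $A=I$, $c\equiv-1$ and $q(x)=x_1^2+|x_2|$, so that $\Gamma=\{0\}$. Start at $x^0=(1/10,0)$ and use subgradients of the form $\eta^k=(2x_1^k,\pm1)$.

In the notation of [7], we have $C_k=\mathbb R^2$ and
$$F_k(x^k)=\frac{q(x^k)}{\|\eta^k\|^2}\eta^k,\qquad F_k\big(x^k-\beta F_k(x^k)\big)=\max\{1-\beta,0\}F_k(x^k).$$
At a nonzero iterate, their line search accepts $\beta$ exactly when $\beta\le1/\lambda$. So it returns the same $\beta\in(0,1)$ at each step. Their first algorithm becomes
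$$x^{k+1}=x^k-s_k\eta^k,\qquad s_k=t_k\beta\,q(x^k)/\|\eta^k\|^2\le2q(x^k).$$
Their second algorithm is the same with $\max\{t_k,1\}$ in place of $t_k$.

These are subgradient projections with relaxation in $(0,2)$, so $\|x^k\|\le1/10$ and $2s_k<1/2$. Moreover $x_1^{k+1}=(1-2s_k)x_1^k>0$. If $\sum_kq(x^k)$ were finite, $x_1^k$ would have a positive limit, which contradicts $(x_1^k)^2\le q(x^k)\to0$. Hence $\sum_kv(x^k)=\infty$. Since $\|x^{k+1}-x^k\|\ge t_{\min}\beta\,q(x^k)/2$, the path also has infinite length.

The second example gives the matching lower bound. Bounds of this order are known, also for randomized methods [3, 12, 13]. We include a resisting-oracle argument in the manner of [12], to make clear that knowing the problem to be consistent does not help.

**Example 5.2.** Fix $N,m\ge1$, $G,R>0$ and $x^0$. Consider any deterministic method that makes at most $m-1$ oracle calls and then outputs a point $\hat x$. We construct an SFP with $M=N$, $A=I$ and $c\equiv-1$ such that $v$ is $G$-Lipschitz, $\operatorname{dist}(x^0,\Gamma)\le R$ and
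$$v(\hat x)\ge\frac{GR}{3\sqrt{N(e^{5m/N}-1)}}.\tag{9}$$

By translation and scaling, let $x^0=0$ and $G=R=1$. After adding idle calls if necessary, treat $\hat x$ as the $m$-th query. Put $n=\min\{N,m\}$ and $d=2/(3\sqrt n)$. For each $i\le n$, maintain an integer $j_i$ and a real number $b_i$, both initially zero, and the function
$$V_i(t)=3^{-j_i}\big(|t-b_i|+\tfrac d2\,3^{-j_i}\big).$$
At a query $x$, choose $i$ maximizing $V_i(x_i)$, and $s\in\{-1,1\}$ with $s(x_i-b_i)\ge0$. Create the affine function
$$z\mapsto3^{-j_i}\big(s(z_i-b_i)+\tfrac d2\,3^{-j_i}\big).$$
Answer with the value and gradient of the earliest function that is maximal at $x$ among those created so far. Then replace $b_i$ by $b_i-sd\,3^{-j_i}$ and $j_i$ by $j_i+1$. Finally, let $q$ be the maximum of all $m$ functions. It is convex and $1$-Lipschitz.

An update does not increase $V_i$ anywhere, because $\frac13(1+\frac16)\le\frac12$. Each new function is bounded above by the corresponding $V_i$ at the time of its creation. So later functions never exceed an earlier answer at its query point, and all answers are valid for $q$.

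Let $b$ be the final vector $(b_1,\dots,b_n,0,\dots,0)$. Then $|b_i|\le3d/2$, so $\|b\|\le1$. A function created with $j_i=j$ is followed by a shift of $b_i$ by $-sd\,3^{-j}$, and the later shifts of $b_i$ total at most $\frac d2 3^{-j}$ in absolute value. That function is therefore nonpositive at $b$. Thus $b\in\Gamma$.

Before the last query, some $j_i$ is at most $p=\lfloor(m-1)/n\rfloor=\lfloor(m-1)/N\rfloor$. Hence $q(\hat x)\ge9^{-p}/(3\sqrt n)$. If $p=0$, then $N(e^{5m/N}-1)\ge5m\ge n$. If $p\ge1$, then $N(e^{5m/N}-1)\ge n(e^{5p}-1)\ge81^pn$. This proves (9).

Consequently, a guarantee $v(\hat x)\le\varepsilon$ requires
$$m\ge\frac N5\ln\Big(1+\frac{G^2R^2}{9N\varepsilon^2}\Big).$$
This matches Theorem 3.3(a), up to an absolute factor and rounding, for all $N$ and $\varepsilon$.

## 6. Concluding remarks

Under the hypotheses of [7, Theorem 3.4], the ellipsoidal projection yields a Fejér monotone, convergent method with a path of finite length and the optimal order of oracle complexity in every dimension. With one scale parameter, Fejér monotonicity, convergence and a geometric rate for the excess violation extend to inconsistent problems whose least violation is attained.

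The optimality concerns oracle calls and not arithmetic work. Each ellipsoidal projection is the convex program described in Lemma 2.5. It involves only the stored cuts, and we have assumed that it is solved exactly. The constants have not been optimized, and no numerical comparison is claimed. We leave open whether Theorem 3.3 can be combined with the $O(N^2)$ work per iteration achieved in [13]. For general background on Fejér monotone projection methods and on subgradient projections, see [1, 10].

## References

[1] H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Review*, **38** (1996), 367–426.

[2] U. Brännlund, K. C. Kiwiel and P. O. Lindberg, A descent proximal level bundle method for convex nondifferentiable optimization, *Operations Research Letters*, **17** (1995), 121–126.

[3] G. Braun, C. Guzmán and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, *IEEE Transactions on Information Theory*, **63** (2017), 4709–4724.

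[4] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, **18** (2002), 441–453.

[5] A. Cegielski, S. Reich and R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, arXiv:1812.07450.

[6] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numerical Algorithms*, **8** (1994), 221–239.

[7] Y.-Z. Dang, J. Sun and S. Zhang, Double projection algorithms for solving the split feasibility problems, *Journal of Industrial and Management Optimization*, **15** (2019).

[8] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *Journal of Geometric Analysis*, **25** (2015), 1211–1239.

[9] Q. Deng, G. Lan and Z. Lin, Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization, arXiv:2412.06319.

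[10] K. C. Kiwiel, The efficiency of subgradient projection methods for convex optimization, Part I: General level methods, *SIAM Journal on Control and Optimization*, **34** (1996), 660–676.

[11] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, New variants of bundle methods, *Mathematical Programming*, **69** (1995), 111–147.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] M. Obozov and A. Gasnikov, Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288.

[14] A. Ouorou, A proximal cutting plane method using Chebychev center for nonsmooth convex optimization, *Mathematical Programming*, **119** (2009), 239–271.

[15] A. Rodomanov and Yu. Nesterov, Subgradient ellipsoid method for nonsmooth convex problems, arXiv:2106.13340.

[16] S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh, The method of inscribed ellipsoids, *Soviet Mathematics Doklady*, **37** (1988), 226–230.

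[17] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Problems*, **20** (2004), 1261–1266.
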